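# ANALYTICITY AND UNIQUENESS FOR THE INVERSE GRAVIMETRY PROBLEM IN $L_2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equation of inverse gravimetry, used by Airapetyan, Ramm and Smirnova to test the continuous Gauss–Newton method, is studied in the class of bounded measurable interfaces. It is proved that a $C^1$ interface which is not real analytic between its horizontal end pieces has exactly the same gravity anomaly as continuum many uniformly close interfaces. Conversely, analytic interfaces are locally unique and stable, with no smoothness required of the competitors. A criterion for uniqueness in terms of harmonic functions is given. It is applied to interfaces with a corner and to regularization in $L_2$.

## 1. Introduction

Let $l,H,\rho$ be positive numbers and $I=[-l,l]$. By an *interface* we mean a bounded measurable function $x$ on $I$ with $\operatorname{ess\,sup}x<H$. Functions equal almost everywhere are identified, and $\|\cdot\|$ is the norm of $L_2(I)$. A body of density $\rho$ between the line $z=0$ and the graph $z=x(s)$ produces on the line $z=H$ the anomaly
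$$
\mathcal A(x)(t)=\frac{\rho}{4\pi}\int_{-l}^{l}\ln\frac{(t-s)^2+H^2}{(t-s)^2+(H-x(s))^2}\,ds,\qquad t\in I .
$$
We study the equation
$$
\varphi(x):=\mathcal A(x)-y=0 \tag{1.1}
$$
under the following assumption.

**Condition A.** The data are exact: $y=\mathcal A(\hat x)$ for a continuous interface $\hat x$.

Airapetyan, Ramm and Smirnova [1] solve (1.1) numerically by the flow
$$
\dot x=-[\varphi'(x)^*\varphi'(x)+\alpha(t)]^{-1}[\varphi'(x)^*\varphi(x)+\alpha(t)(x-x_0)],\qquad x(0)=x_0; \tag{1.2}
$$
see [2] for later convergence results. The second bracket is half the gradient of the Tikhonov functional
$$
\Theta_\alpha(x)=\|\varphi(x)\|^2+\alpha\|x-x_0\|^2 . \tag{1.3}
$$
In [1] the unknown is allowed to range over $L_2(I)$, the initial point is a constant, and the interface to be recovered is a polynomial. This raises a question. Does (1.1) determine a smooth interface when its competitors are only bounded and measurable? If not, does closeness to $x_0$ single it out?

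The classical theory suggests a positive answer. Novikov [3] proved uniqueness for star-shaped bodies of constant density. Sretenskii [4], Smith [5] and Isakov [6,7] treated bodies convex in one direction and contact surfaces, and logarithmic stability is known under a priori smoothness bounds [7]. These theorems are the usual justification for numerical work, see e.g. [8]. However, they compare two regular bodies. The examples of different bodies with equal potentials that we know, see [9,10], do not concern subgraphs of functions.

We show that the answer depends on analyticity. A $C^1$ interface, and even a $C^\infty$ one, loses uniqueness in every uniform neighborhood as soon as it has one non-analytic point between its horizontal end pieces. All the resulting solutions have the same distance from any constant $x_0$. We have not found this phenomenon in the literature.

Several tools are borrowed. Proving uniqueness with a test function adapted to the unknown body is the idea behind the $L$-problem of moments [11]. Putinar [12] used it to get Hölder estimates for semi-algebraic sets from polynomial moments. Our sufficiency proofs are a harmonic version of that idea. For non-uniqueness we use Young measures [13], the Baire category method for differential inclusions [14,15], and a rescaling argument of the type in [16]. The central new step is an a priori estimate for harmonic polynomials (Lemma 3.5).

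The theorems are stated in section 2 and proved in section 3. Section 4 contains examples and the consequences for (1.2) and (1.3).

## 2. Twin Interfaces and Uniqueness Theorems

**Definition 2.1.** A *twin* of $\hat x$ is an interface $x\ne\hat x$ which solves (1.1). If $\hat x$ is not constant, let $[-l,s_-]$ and $[s_+,l]$ be the maximal end intervals, possibly single points, on which $\hat x$ is constant. The interval $(s_-,s_+)$ is the *core* of $\hat x$. A constant has empty core.

**Theorem 2.2.** *Let Condition A hold and $\hat x\in C^1(I)$.*

**(i)** *Suppose that $\hat x$ is not real analytic at some point of its core. Then for every $r>0$ it has continuum many twins with $\|x-\hat x\|_\infty\le r$. They can be chosen equal to $\hat x$ outside a compact subinterval of the core, and they accumulate at $\hat x$ in $L_2$.*

**(ii)** *Suppose that $\hat x$ is real analytic in its core. Then for every compact subinterval of the core there is $r>0$ such that no twin with $\|x-\hat x\|_\infty\le r$ equals $\hat x$ outside this subinterval.*

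**(iii)** *Suppose that the core is empty, or that $\hat x|_{[s_-,s_+]}$ extends analytically to a neighborhood of $[s_-,s_+]$. Then there is $r>0$ such that $\|x_n-\hat x\|_\infty\le r$ and $\|\varphi(x_n)\|\to0$ imply $\|x_n-\hat x\|\to0$. In particular, there is no twin with $\|x-\hat x\|_\infty\le r$.*

**(iv)** *Suppose that $\hat x$ is analytic in a neighborhood of $I$. Then there are $r,C,\theta>0$ such that*
$$
\|x-\hat x\|\le C\|\varphi(x)\|^\theta\qquad\text{whenever }\|x-\hat x\|_\infty\le r. \tag{2.1}
$$

**Remark 2.3.** Parts (i) and (ii) are converse to each other. For $C^1$ interfaces made of finitely many closed analytic arcs, such as splines, so are (i) and (iii). The theorem does not decide whether a singularity located exactly at $s_\pm$ permits twins reaching up to that point. The twins in (i) come from a category argument and no regularity is claimed for them, so there is no conflict with [3–7].

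Part (i) follows from a criterion which also covers corners. For an open interval $J\subset I$ and $r>0$ define the tube
$$
T(J,r)=\{(s,z):\ s\in J,\ |z-\hat x(s)|<r\}.
$$

**Definition 2.4.** The interface $\hat x$ is a *valley* in a tube $T$ if there is a harmonic function $\Phi$ in $T$ such that $\Phi_z\not\equiv0$ and
$$
\Phi(s,z)\ge\Phi(s,\hat x(s))\qquad\text{for all }(s,z)\in T. \tag{2.2}
$$

**Theorem 2.5.** *Let Condition A hold, let $J=(s_1,s_2)\subset I$ and $T=T(J,r)$, where $\max\hat x+r<H$. Assume that $\hat x$ has a finite nonzero right derivative $c_1$ at $s_1$ and a finite nonzero left derivative $c_2$ at $s_2$.*

**(i)** *If $\hat x$ is not a valley in $T$, then it has continuum many twins with $\|x-\hat x\|_\infty\le r$ and $x=\hat x$ outside $J$. They accumulate at $\hat x$ in $L_2$.*

**(ii)** *If $\hat x$ is a valley in $T$, then no twin with $\|x-\hat x\|_\infty<r$ equals $\hat x$ outside a compact subset of $J$.*

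## 3. Proof of Theorems 2.2 and 2.5

Most of the work goes into Theorem 2.5(i). We first rewrite (1.1) as an equality of harmonic moments. If $\hat x$ is not a valley, a rescaling argument gives an estimate for harmonic polynomials (Lemma 3.5). By duality this estimate yields a measure which has the right moments and fills the whole tube (Lemma 3.6). Finally we concentrate this measure on graphs without changing its moments (Lemma 3.7).

We identify $(s,z)$ with $s+iz$ and write $\lambda$ for area. The *projection* of a measure is its image under $(s,z)\mapsto s$. Let $\mu_x$ be the image of $ds$ under $s\mapsto(s,x(s))$. For a finite signed measure $\sigma$ with compact support put
$$
U^\sigma(\zeta)=\frac1{2\pi}\int\ln|\zeta-w|\,d\sigma(w),\qquad\text{so that}\quad \Delta U^\sigma=\sigma .
$$
Then
$$
\varphi(x)(t)=-\rho\,U^{\mu_x-\mu_{\hat x}}(t,H). \tag{3.1}
$$
Call $\sigma$ *silent* if it annihilates all harmonic polynomials.

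Suppose that $\sigma$ is supported in a compact set $K$ and $\Phi$ is harmonic near $K$. If $\chi$ is a smooth cut-off, equal to $1$ near $K$ and supported in the domain of $\Phi$, then
$$
\int\Phi\,d\sigma=\int U^\sigma\Delta(\chi\Phi)\,d\lambda . \tag{3.2}
$$
Here $\Delta(\chi\Phi)$ vanishes near $K$.

**Lemma 3.1.** *(a) Let $\sigma$ have total mass zero and compact support in $\{z<H\}$. Then $U^\sigma(t,H)=0$ for $t\in I$ if and only if $\sigma$ is silent. In particular, $x$ solves (1.1) if and only if $\mu_x-\mu_{\hat x}$ is silent.*

*(b) Let $\sigma$ be silent and supported in a compact set $K$ with connected complement. Then $\sigma$ annihilates every function harmonic near $K$. If $\lambda(K)=0$, then $\sigma=0$.*

**Proof.** For a measure of total mass zero and large $|\zeta|$,
$$
2\pi U^\sigma(\zeta)=-\operatorname{Re}\sum_{m\ge1}\frac1{m\zeta^m}\int w^m d\sigma(w).
$$
So $\sigma$ is silent exactly when $U^\sigma=0$ near infinity. In that case $U^\sigma=0$ in the unbounded component of the complement of the support. This gives the "if" part of (a). It also gives (b), by (3.2) and $\Delta U^\sigma=\sigma$.

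Conversely, if $U^\sigma(t,H)=0$ on $I$, then by analyticity this holds for all real $t$. Since $U^\sigma\to0$ at infinity, the maximum principle gives $U^\sigma=0$ for $z>H$. Hence $U^\sigma=0$ near infinity. $\Box$

**Lemma 3.2.** *Let $h\not\equiv0$ be harmonic in a disc centered at $p=(s_0,\hat x(s_0))$ and vanish on the graph of $\hat x$ near $p$. If $\hat x$ is differentiable at $s_0$, then it is analytic near $s_0$.*

**Proof.** Near $p$ we have $h=\operatorname{Re}\psi^m$, where $\psi$ is conformal and $\psi(p)=0$. So the zero set consists of $m$ regular analytic arcs which meet only at $p$ and have distinct tangents there. By connectedness, each half of the graph lies in one of the $2m$ half-arcs. These two half-arcs have the opposite directions $\pm(1,\hat x'(s_0))$. Therefore they form one arc with a non-vertical tangent, and near $p$ this arc is the graph of $\hat x$. $\Box$

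**Lemma 3.3.** *Let $X$ be continuous on an open interval $L$, let $0<R\le\infty$, and put $\Omega=\{s\in L,\ |z-X(s)|<R\}$. Let $R_n\to R$ and let $\Phi_n$ be harmonic polynomials. Suppose that on each compact subinterval of $L$, for large $n$,*
$$
\Phi_n(s,z)\ge\Phi_n(s,X_n(s))-g_n(s)\qquad\text{for }|z-X_n(s)|\le R_n,
$$
*where $X_n\to X$ uniformly, $0\le g_n\to0$ in $L_1$, and $\Phi_n(s,X_n(s))$ is uniformly bounded. Then a subsequence of $\Phi_n$ converges locally uniformly in $\Omega$ to a harmonic function $\Phi$ with $\Phi(s,z)\ge\Phi(s,X(s))$.*

**Proof.** On each compact subset of $\Omega$ the negative parts satisfy $\Phi_n^-\le C+g_n(s)$ for large $n$, so they are bounded in $L_1$. Being subharmonic, they are locally uniformly bounded. For fixed $s_0\in L$, the values of $\Phi_n$ at the points $(s_0,X_n(s_0))$ are bounded, and these points converge in $\Omega$. By Harnack's inequality $\Phi_n$ is locally bounded.

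Take a convergent subsequence along which $g_n\to0$ almost everywhere. The required inequality follows for almost all $s$, and by continuity for all $s$. $\Box$

**Lemma 3.4.** *Let $c\neq0$ and let $\Psi$ be harmonic in $\mathbb R^2$, with $\Psi(s,z)\ge\Psi(s,cs)$ and $|\Psi(s,cs)|\le e^s$ for all $s,z$. Then $\Psi=0$.*

**Proof.** Fix $s_0$. The function $P=\Psi+e^{s_0+1}$ is positive in the half-plane $s<s_0+1$, and $P(s_0,cs_0)\le4e^{s_0}$. Harnack's inequality in this half-plane gives
$$
P(s_0,z)\le4(1+|z-cs_0|)^2e^{s_0}.
$$
The gradient estimate for positive harmonic functions in a unit disc gives $|\nabla P|\le2P$ on the line $s=s_0$. Thus the entire function $G=\Psi_s-i\Psi_z$ satisfies $|G(\zeta)|\le C(1+|\zeta|)^2e^{\operatorname{Re}\zeta}$. By Liouville's theorem, $G(\zeta)=p(\zeta)e^\zeta$ with a polynomial $p$.

On the line $z=cs$ we have $\Psi_z=0$, so $G$ is real there. With $q(s)=p((1+ic)s)$ this means that $q(s)e^{2ics}=\overline{q(s)}$ for real $s$. If $q\not\equiv0$, then $\overline{q(s)}/q(s)$ has a limit as $s\to\infty$, whereas $e^{2ics}$ has none. So $G=0$ and $\Psi$ is constant. Letting $s\to-\infty$ shows that the constant is zero. $\Box$

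The condition $c\ne0$ cannot be dropped, as $\Psi=-e^s\cos z$ shows. This function is also the reason why horizontal end pieces are exceptional in Theorem 2.2.

In the next three lemmas the assumptions of Theorem 2.5(i) are in force. A *block* is the closure of a tube $T(J',q)$ with $\overline{J'}\subset J$ and $q<r$. Every compact subset of $T$ lies in a block. For a harmonic polynomial $\Phi$ and $0<r'<r$ put
$$
g_{\Phi,r'}(s)=\max_{|z-\hat x(s)|\le r'}\big[\Phi(s,\hat x(s))-\Phi(s,z)\big]\ge0 .
$$

**Lemma 3.5.** *For every block $K$ there are $r'<r$ and $C$ such that all harmonic polynomials satisfy*
$$
\max_K|\Phi_z|\le C\int_J g_{\Phi,r'}\,ds. \tag{3.3}
$$

**Proof.** Suppose not. Then there are $r_n\uparrow r$ and harmonic polynomials $\Phi_n$ such that
$$
\max_K|\partial_z\Phi_n|=1,\qquad \|g_n\|_{L_1(J)}\to0,\qquad\text{where } g_n:=g_{\Phi_n,r_n}. \tag{3.4}
$$
Put $f_n(s)=\Phi_n(s,\hat x(s))$. Subtracting an affine function of $s$ from $\Phi_n$ does not affect (3.4). So we may assume that $f_n$ vanishes at two fixed points of $J$. Let $d(s)=\min(s-s_1,s_2-s)$, and for $k=1,2,\dots$ let
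$$
M_{n,k}=\max_{s\in\overline J}\ d(s)^k|f_n(s)| ,
$$
the maximum being attained at $a_{n,k}$.

For each $k$ we have $\liminf_nM_{n,k}>0$. Otherwise a subsequence of $f_n$ tends to zero locally uniformly in $J$. Lemma 3.3 then gives a limit $\Phi\ge0$ in $T$ which vanishes on the graph of $\hat x$. Hence $\Phi\equiv0$, contrary to (3.4). Consequently
$$
\|g_n\|_{L_1(J)}/M_{n,k}\to0\qquad(n\to\infty). \tag{3.5}
$$

*Case 1: for some $k$, a subsequence of $a_{n,k}$ converges to a point $a\in J$.* Apply Lemma 3.3 to $\Phi_n/M_{n,k}$ along this subsequence. The limit $\Phi$ satisfies (2.2). The function $\Phi(s,\hat x(s))$ vanishes at two points and does not vanish at $a$, so it is not affine. A harmonic function in $T$ with $\Phi_z\equiv0$ is an affine function of $s$. Hence $\Phi_z\not\equiv0$ and $\hat x$ is a valley, a contradiction.

*Case 2: $d(a_{n,k})\to0$ as $n\to\infty$, for every $k$.* For each $k$ choose $n=n(k)\geq k$ so large that, with $a=a_{n,k}$ and $\delta=d(a)$,
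$$
\delta\le\min(1,|J|/4),\qquad \|g_n\|_{L_1(J)}\le k^{-2}M_{n,k},
$$
and, for $i=1,2$,
$$
|\hat x(s)-\hat x(s_i)-c_i(s-s_i)|\le k^{-2}|s-s_i|\qquad\text{for } s\in J,\ |s-s_i|\le2\delta .
$$
After passing to a subsequence of $k$, and reflecting $s$ if necessary, we may assume that $\delta=s_2-a$. Put $\tau=\delta/k$ and
$$
\Psi_k(\xi,\eta)=\frac{\Phi_n(a+\tau\xi,\hat x(a)+\tau\eta)}{|f_n(a)|},\quad
X_k(\xi)=\frac{\hat x(a+\tau\xi)-\hat x(a)}{\tau},\quad
G_k(\xi)=\frac{g_n(a+\tau\xi)}{|f_n(a)|}.
$$
For $|\xi|<k$ we have $d(a+\tau\xi)=\delta(1-\xi/k)$. Also $|f_n(a)|=M_{n,k}\delta^{-k}$. Therefore
$$
|\Psi_k(\xi,X_k(\xi))|\le(1-\xi/k)^{-k},\qquad|\Psi_k(0,0)|=1,\qquad |X_k(\xi)-c_2\xi|\le3/k,
$$
$$
\int_{-k}^kG_k\,d\xi\le\frac{k\,\delta^{k-1}\|g_n\|_{L_1(J)}}{M_{n,k}}\le\frac1k .
$$
Moreover, $\Psi_k(\xi,\eta)\ge\Psi_k(\xi,X_k(\xi))-G_k(\xi)$ for $|\eta-X_k(\xi)|\le r_n/\tau$, and $r_n/\tau\to\infty$.

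Lemma 3.3 with $\Omega=\mathbb R^2$ gives a limit $\Psi$ which satisfies the assumptions of Lemma 3.4 with $c=c_2$. But $|\Psi(0,0)|=1$, a contradiction. $\Box$

Let $\mu$ be the part of $\mu_{\hat x}$ over $J$. Until the end of the proof of Theorem 2.5(i), all measures $\mu_x$ are restricted in the same way.

Let $\mathcal Y$ be the set of nonnegative measures on $\overline T$ whose projection is Lebesgue measure on $J$. In the weak-$*$ topology it is convex, compact and metrizable. Let $\mathcal S$ consist of those $\nu\in\mathcal Y$ for which

- $\nu-\mu$ is silent;
- $\nu(\partial T)=0$;
- for every block $K$ there is $c_K>0$ with $\nu\ge c_K\lambda|_K$.

**Lemma 3.6.** *The set $\mathcal S$ is not empty.*

**Proof.** Fix a block $K=\overline{T(J',q)}$ and put $\pi=\lambda|_K-2q\,\mu|_K$. This measure has zero projection, and
$$
\int\Phi\,d\pi=\int_K[\Phi(s,z)-\Phi(s,\hat x(s))]\,d\lambda\le q\,\lambda(K)\max_K|\Phi_z| .
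$$
Take $r'$ from Lemma 3.5, and let $\mathcal Y'$ be the set of $\nu\in\mathcal Y$ supported in $\overline{T(J,r')}$. For some $\varepsilon\in(0,1/(2q))$ and all harmonic polynomials,
$$
\varepsilon\int\Phi\,d\pi\le\int_Jg_{\Phi,r'}\,ds=\max_{\nu\in\mathcal Y'}\int\Phi\,d(\mu-\nu). \tag{3.6}
$$
The maximum is attained at $\mu_x$, where $x(s)$ is the smallest minimizer of $\Phi(s,\cdot)$ on $[\hat x(s)-r',\hat x(s)+r']$.

Choose a basis of the harmonic polynomials. The moment sequences of the measures $\mu-\nu$, $\nu\in\mathcal Y'$, form a compact convex subset of $\mathbb R^{\mathbb N}$. Continuous linear functionals on $\mathbb R^{\mathbb N}$ are finite combinations of coordinates. So (3.6) and the separation theorem show that this subset contains the moment sequence of $\varepsilon\pi$. In other words, $\nu-\mu+\varepsilon\pi$ is silent for some $\nu\in\mathcal Y'$.

The measure $\nu_K=\frac12(\nu+\mu+\varepsilon\pi)$ belongs to $\mathcal Y$, gives no mass to $\partial T$, and dominates $\frac\varepsilon2\lambda|_K$. Also $\nu_K-\mu$ is silent. If the blocks $K_1,K_2,\dots$ exhaust $T$, then $\sum_j2^{-j}\nu_{K_j}\in\mathcal S$. $\Box$

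For $\nu\in\mathcal Y$ define
$$
D(\nu)=\inf_{p\in C(\overline J)}\int(z-p(s))^2d\nu .
$$
As an infimum of continuous functions, $D$ is upper semicontinuous. The infimum is unchanged if $p$ runs over $L_2(J)$. It is then attained at the conditional mean $\bar x_\nu(s)$ of $z$ given $s$. Hence $D(\nu)=0$ if and only if $\nu=\mu_x$ for some $x$.

**Lemma 3.7.** *For every $\nu\in\mathcal S$ and $\gamma>0$ there are $\nu_n\in\mathcal S$ such that $\nu_n\to\nu$ and $D(\nu_n)<\gamma$.*

**Proof.** Since $\nu(T)=|J|$, we can choose a block $K=\overline{T(J',q)}$ and $\varepsilon\in(0,1)$ with
$$
4r^2\big(|J|-(1-\varepsilon)\nu(K)\big)<\gamma . \tag{3.7}
$$
Let $w(s)\,ds$ be the projection of $\nu|_K$.

*Concentration on a graph.* Divide $\overline{J'}$ into $n$ equal intervals $J_i$, and $[-q,q]$ into $n$ equal intervals $Z_j$ with midpoints $z_j$. Split each $J_i$ into intervals $J_{ij}$ so that
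$$
\int_{J_{ij}}w\,ds=\nu\{s\in J_i,\ z-\hat x(s)\in Z_j\}.
$$
Put $x_n=\hat x+z_j$ on $J_{ij}$ and $x_n=\hat x$ elsewhere. The measures $\pi_n=w\mu_{x_n}-\nu|_K$ are supported in $K$ and have zero projection. They have bounded variation and tend to zero weak-$*$.

*Correction of the moments.* Take $\chi\in C_0^\infty(T)$ equal to $1$ near $K$, and put $u_n=U^{\pi_n}$. Then
$$
\Delta(\chi u_n)=\pi_n+b_n\lambda,\qquad b_n=2\nabla\chi\cdot\nabla u_n+u_n\Delta\chi .
$$
The functions $b_n$ are smooth. They tend to zero uniformly, because $\operatorname{supp}\nabla\chi$ is disjoint from $K$. The measure $\pi_n+b_n\lambda$ is silent, being the Laplacian of a compactly supported function.

*Correction of the projection.* Put $m_n(s)=\int b_n(s,z)\,dz$. Both $\pi_n$ and $\pi_n+b_n\lambda$ annihilate $1$ and $s$, so $\int m_n\,ds=\int s\,m_n\,ds=0$. Hence $m_n=v_n''$, where the $v_n$ are smooth, are supported in a fixed compact subinterval of $J$, and tend to zero in $C^2$.

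Choose a smooth $\tilde x$ with $|\tilde x-\hat x|<r/4$, and $\beta\in C_0^\infty(-r/2,r/2)$ with $\int\beta=1$. Put
$$
e_n=b_n-\Delta\big[v_n(s)\,\beta(z-\tilde x(s))\big].
$$
Then $\int e_n\,dz=m_n-v_n''=0$ for every $s$, and $\pi_n+e_n\lambda$ is silent. The $e_n$ are supported in a fixed block and tend to zero uniformly.

Now define
$$
\nu_n=\nu+(1-\varepsilon)(\pi_n+e_n\lambda).
$$
These measures have the same projection and harmonic moments as $\nu$, agree with $\nu$ on $\partial T$, and converge to $\nu$. Since $\nu$ dominates a multiple of area on every block, for large $n$ we have
$$
\nu_n\ge(1-\varepsilon)w\mu_{x_n}+\varepsilon\nu-|e_n|\lambda\ge(1-\varepsilon)w\mu_{x_n}+\tfrac\varepsilon2\nu .
$$
So $\nu_n\in\mathcal S$ for large $n$. The graph of $x_n$ carries at least $(1-\varepsilon)\nu(K)$ of the mass of $\nu_n$, and $|z-x_n(s)|\le2r$ on $\overline T$. By (3.7),
$$
D(\nu_n)\le\int(z-x_n(s))^2d\nu_n<\gamma. \qquad\Box
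$$

**Proof of Theorem 2.5.** (i) Let $\mathcal X$ be the closure of $\mathcal S$. It is compact and convex, and $\nu-\mu$ is silent for all $\nu\in\mathcal X$. It contains $\mu$, because $(1-\varepsilon)\mu+\varepsilon\nu\in\mathcal S$ for $\nu\in\mathcal S$ and $0<\varepsilon<1$. Since $\mu\notin\mathcal S$ and $\mathcal S\ne\emptyset$, the convex set $\mathcal X$ has more than one point. Hence it has no isolated points.

By Lemma 3.7 the open sets $\{D<1/m\}$ are dense in $\mathcal X$. By Baire's theorem $\{D=0\}$ is a dense $G_\delta$ subset of $\mathcal X$, and so it has the cardinality of the continuum. Its elements are measures $\mu_x$ with $|x-\hat x|\le r$. Extending each $x$ by $\hat x$ outside $J$, we obtain solutions of (1.1) by Lemma 3.1. Finally, there are such measures $\mu_{x_n}\ne\mu$ converging to $\mu$, and for them
$$
\|x_n-\hat x\|^2=\int(z-\hat x(s))^2d\mu_{x_n}\to0 .
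$$

(ii) Let $x$ be a solution of the kind described, and let $\Phi$ be as in Definition 2.4. The silent measure $\sigma=\mu_x-\mu_{\hat x}$ is supported in a block $K$, and blocks have connected complements. By Lemma 3.1, $\int\Phi\,d\sigma=0$. Together with (2.2), this shows that $x(s)$ also minimizes $\Phi(s,\cdot)$ for almost all $s\in J$. Therefore $\sigma$ is supported in $Z=K\cap\{\Phi_z=0\}$, a compact set of zero area.

A bounded component of the complement of $Z$ would lie in $K$, and $\Phi_z$ would vanish on its boundary. By the maximum principle this would force $\Phi_z\equiv0$. So $Z$ has connected complement, and Lemma 3.1 gives $\sigma=0$. $\Box$

**Proof of Theorem 2.2.** Throughout, $r$ is so small that $\max\hat x+r<H$.

(i) Let $s_0$ be a point of the core at which $\hat x$ is not analytic. By the definition of the core, there are $s_1\in(s_-,s_0)$ and $s_2\in(s_0,s_+)$ at which $\hat x'\ne0$. If $\hat x$ were a valley in $T((s_1,s_2),r)$, then $\Phi_z$ would vanish on its graph, contrary to Lemma 3.2. So Theorem 2.5(i) applies.

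For the other parts we need a test function. Suppose that $\hat x|_L$ extends analytically to a neighborhood of a compact interval $L$. The map $\psi(w)=w+i\hat x(w)$ is conformal in a simply connected neighborhood of $L$. Let $\Phi=\operatorname{Re}F$, where $F'=-\psi^{-1}$. Then $\Phi_z=\operatorname{Im}\psi^{-1}$, and on the graph
$$
\Phi_z=0,\qquad\Phi_{zz}=\operatorname{Re}\frac1{1+i\hat x'}=\frac{1}{1+\hat x'^2}>0 .
$$
So there are $r,\kappa>0$ such that $\Phi$ is harmonic near $K_L=\{s\in L,\ |z-\hat x(s)|\le r\}$ and
$$
\Phi(s,z)-\Phi(s,\hat x(s))\ge\kappa(z-\hat x(s))^2\qquad\text{on }K_L. \tag{3.8}
$$

(ii) Take $L$ to be the given subinterval. For a solution of the kind described, (3.8) and Lemma 3.1 give
$$
\kappa\|x-\hat x\|^2\le\int\Phi\,d(\mu_x-\mu_{\hat x})=0 .
$$

(iii) Take $L=[s_-,s_+]$. Let $\nu$ be a weak-$*$ limit point of $\mu_{x_n}$. Its projection is $ds$, and $\nu-\mu_{\hat x}$ is silent by (3.1) and Lemma 3.1. It suffices to prove that $\nu=\mu_{\hat x}$, since then $\int(z-\hat x(s))^2d\mu_{x_n}\to0$.

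Let $\hat x=z_0$ on $[-l,s_-]$. For $k>0$ test $\nu-\mu_{\hat x}$ with the harmonic function $e^{k(s_--s)}\cos k(z-z_0)$. Its modulus is at most $1$ for $s\ge s_-$. Hence, for every $\eta>0$,
$$
\int_{s<s_--\eta}\big(1-\cos k(z-z_0)\big)\,d\nu\le4l\,e^{-k\eta}.
$$
Average over $k\in(0,N)$ and let $N\to\infty$. By dominated convergence, $\nu\{s<s_--\eta,\ z\ne z_0\}=0$. Thus $\nu=\mu_{\hat x}$ over $[-l,s_-]$, and by symmetry over $[s_+,l]$. If $\hat x$ is constant, the same argument with $s_-=l$ finishes the proof.

Otherwise $\nu-\mu_{\hat x}$ is supported in $K_L$. Then (3.8) and Lemma 3.1 give $\int(z-\hat x(s))^2d\nu=0$, that is, $\nu=\mu_{\hat x}$.

(iv) Take $L=I$, and put $\sigma=\mu_x-\mu_{\hat x}$ and $\delta=\|\varphi(x)\|$. The constants below do not depend on $x$. By (3.8) and (3.2),
$$
\kappa\|x-\hat x\|^2\le C\max_S|U^\sigma|, \tag{3.9}
$$
where $S$ is a fixed compact set disjoint from $K_I$. Since $\sigma$ has total mass zero, for real $t$
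$$
U^\sigma(t,H)=u(t):=\frac1{4\pi}\int\ln\frac{(t-s)^2+(H-z)^2}{t^2+1}\,d\sigma .
$$
For $(s,z)\in K_I$ and $t\in\mathbb R\cup\{\infty\}$, the fraction lies in a compact subset of $(0,\infty)$. So $u$ is holomorphic and uniformly bounded in a fixed annular neighborhood of the circle $\mathbb R\cup\{\infty\}$ on the Riemann sphere. In particular, $u$ is uniformly Lipschitz on $I$, and (3.1) gives $\max_I|u|\le C\delta^{2/3}$.

By the two-constants theorem, $|u|\le C\delta^{\theta_1}$ on $\mathbb R$ for some $\theta_1>0$. By the maximum principle, $U^\sigma$ obeys the same bound for $z>H$. Finally, $U^\sigma$ is harmonic and locally uniformly bounded in the connected complement of $K_I$. The three-circles inequality along finitely many chains of discs gives $\max_S|U^\sigma|\le C\delta^{\theta_2}$ with $\theta_2>0$. Now (2.1) follows from (3.9). $\Box$

## 4. Examples and Consequences for Regularization

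The numerical experiments in [1] use $l=1$, $H=2$, $x_0=1$ and $\hat x(s)=(1-s^2)^2$. Theorem 2.2 gives the following.

**(i)** This interface satisfies the Hölder estimate (2.1). So a trajectory of (1.2), or the output of any other method, converges to $\hat x$ if it stays uniformly close to $\hat x$ and its discrepancy tends to zero. No source condition is needed for this implication.

**(ii)** The same hill, extended by zero to a longer interval, is still locally unique and stable.

**(iii)** Two such hills separated by a horizontal piece have twins in every uniform neighborhood. So does every $C^1$ spline with a genuine knot in its core.

At a corner the answer depends on the angle.

**Proposition 4.1.** *Let Condition A hold with $\hat x(s)=z_0+c|s|$, $c\ne0$. If the angle between the two sides of the graph is one of $\pi/3,\pi/5,\pi/7,\dots$, then $\hat x$ has no twin at all. For every other angle it has continuum many twins in every uniform neighborhood.*

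**Proof.** Translate so that $z_0=0$. The listed angles correspond to $|c|=\cot\frac{\pi}{2m}$ with odd $m\ge3$.

Consider first $p(z)=\operatorname{Re}\big(\gamma(z+i)^{m+1}\big)$, where $m\geq3$ is odd, $|\gamma|=1$ and $\operatorname{Re}\gamma>0$. Write $z=\cot\vartheta$ with $0<\vartheta<\pi$. The critical points of $p$ are given by $\operatorname{Re}(\gamma e^{im\vartheta})=0$. There are $m$ of them, spaced by $\pi/m$ in $\vartheta$. At these points
$$
p=-\operatorname{Im}\big(\gamma(z+i)^m\big)=\pm(1+z^2)^{m/2},
$$
with alternating signs. The two outermost ones are local minima, and the local minima are the points with negative values. So the global minimizers are the local minima with the largest $|z|$.

It follows that if both $c$ and $-c$ are global minimizers, then they are the outermost critical points, and $|c|=\cot\frac\pi{2m}$. For $\gamma=1$ the global minimizers are exactly $\pm\cot\frac\pi{2m}$.

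Now let $|c|=\cot\frac\pi{2m}$ and let $x$ solve (1.1). Test $\mu_x-\mu_{\hat x}$ with $\operatorname{Re}(z+is)^{m+1}$, whose minimizers in $z$ are $\pm cs$. We find that this measure is supported in a bounded part of the two lines $z=\pm cs$. By Lemma 3.1 it is zero.

Conversely, suppose that $\hat x$ is a valley in a tube over $(-l,l)$. Subtract an affine function of $s$ so that $\Phi$ vanishes at the origin together with its gradient. Its first nonzero homogeneous term is $P=\operatorname{Re}(\gamma(z+is)^{m+1})$ with $m\ge1$, and we normalize $|\gamma|=1$. Rescaling (2.2) gives $P(s,z)\ge P(s,c|s|)$ in the whole plane.

Take $s=\pm1$. The nonconstant polynomial $p=P(1,\cdot)$ has a global minimum at $c$, and $(-1)^{m+1}p$ has a global minimum at $-c$. Hence $m$ is odd, $\operatorname{Re}\gamma>0$, and $m\ge3$. By the first part of the proof, $|c|=\cot\frac\pi{2m}$. For all other values of $c$, Theorem 2.5(i) applies in every sufficiently thin tube. $\Box$

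When the solution is not unique, one expects regularization to select the solution nearest to $x_0$. This is proved in [17] for weakly closed operators. The next result shows that such a selection does not recover $\hat x$.

**Corollary 4.2.** *Let $\hat x$ be as in Theorem 2.2(i), let $r>0$ with $\max\hat x+r<H$, and let $\Sigma$ be the set of solutions of (1.1) with $\|x-\hat x\|_\infty\le r$.*

**(i)** *If $x_0$ is constant or affine, then all elements of $\Sigma$ have the same distance from $x_0$.*

**(ii)** *The set $\Sigma$ is not weakly closed in $L_2$.*

**(iii)** *For every $x_0$ in an open dense subset of $L_2$ there is $x^*\in\Sigma$ such that $d_0:=\|\hat x-x_0\|-\|x^*-x_0\|>0$. Consequently, for every $\alpha>0$, each interface with $\Theta_\alpha(x)\le\Theta_\alpha(x^*)$ satisfies $\|x-\hat x\|\ge d_0$.*

**Proof.** (i) The polynomial $(z-as-b)^2-(1+a^2)s^2$ is harmonic. Apply Lemma 3.1.

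(ii) Take $\nu\in\mathcal S$. By the proof of Theorem 2.5 there are $x_n\in\Sigma$ with $\mu_{x_n}\to\nu$ over $J$. Then $x_n$ converges weakly to $\bar x_\nu$, extended by $\hat x$ outside $J$. Since $z^2-s^2$ is harmonic,
$$
\|\bar x_\nu\|^2=\|\hat x\|^2-D(\nu)<\|\hat x\|^2 .
$$
By (i), $\bar x_\nu\notin\Sigma$.

(iii) The set of such $x_0$ is clearly open. To prove density, take twins $x_n\in\Sigma$ with $x_n\to\hat x$, and put $h_n=(x_n-\hat x)/\|x_n-\hat x\|$. For a harmonic polynomial $\Phi$, Taylor's formula gives
$$
0=\int\Phi\,d(\mu_{x_n}-\mu_{\hat x})=\big(\Phi_z(\cdot,\hat x),x_n-\hat x\big)+O(\|x_n-\hat x\|^2).
$$
The functions $\Phi_z(\cdot,\hat x)$ are dense in $L_2$. Indeed, if $q$ is orthogonal to all of them, then $q\mu_{\hat x}$ is silent, and $q=0$ by Lemma 3.1. Hence $h_n\to0$ weakly.

Given $x_0$ and $\eta>0$, put $x_0'=x_0+\eta h_n$. Since $\|x_n\|=\|\hat x\|$, for large $n$
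$$
\|x_n-x_0'\|^2-\|\hat x-x_0'\|^2=-2\|x_n-\hat x\|\big((x_0,h_n)+\eta\big)<0 .
$$
This proves density. Finally, $\Theta_\alpha(x)\le\Theta_\alpha(x^*)=\alpha\|x^*-x_0\|^2$ implies $\|x-x_0\|\le\|x^*-x_0\|$, and the triangle inequality gives the last claim. $\Box$

**Remark 4.3.** These results are consistent with the convergence theorem of [1]. That theorem requires $\hat x-x_0$ to lie in the range of $\varphi'(\hat x)^*\varphi'(\hat x)$. In the $L_2$ setting, every element of the range of $\varphi'(\hat x)^*$ has the form $W(s,\hat x(s))$, where $W$ is harmonic for $z<H$ and tends to zero as $z\to-\infty$. If $x_0$ is affine, the nonzero harmonic function $z-x_0(s)-W(s,z)$ then vanishes on the graph of $\hat x$. By Lemma 3.2, a $C^1$ interface satisfying this source condition is analytic in $(-l,l)$.

Thus the source condition already excludes the interfaces of Theorem 2.2(i). For those interfaces the data and $x_0$ are shared by continuum many solutions, and any method can converge to at most one of them.
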